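\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\one{{\bf 1}}
\def\tr{\mathop{\rm tr}}
\def\rem{\medskip\noindent{\bf Remarks.}\ }
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\qed}{\quad\hbox{\vrule width 4pt height 6pt depth 1.5pt}}

\begin{document}

\title{On the Exact Restricted Isometry Threshold for Sparse Recovery in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks how large the restricted isometry constant of a matrix with unit columns can be before efficient sparse recovery becomes impossible. For each $t\ge 10$ and each $\delta<1-\frac1{2t}$, we give a deterministic polynomial time algorithm that recovers all $k$-sparse signals whenever $\delta_{tk}\le\delta$. Recovery is exact without noise, and stable under bounded error and Gaussian noise. In contrast, $\ell_1$ minimization fails strictly below $1-\frac1{2t}$. If a negative spike in the Wishart model is hard to detect below the spectral threshold, then no polynomial time algorithm is stable above $1-\frac1{2t}$. Under this hypothesis the threshold is therefore exact. We also show that $\ell_1$ minimization itself attains the computational threshold, for every $t\ge2$, when the bound on the upper isometry constant is at least $t/(t-1)$ times the bound on the lower one.
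\end{abstract}

\section{Introduction}

A basic task in compressed sensing and high dimensional regression is to find a sparse vector from few linear measurements. One observes
\begin{equation}\label{model}
y=F\beta+z,
\end{equation}
where $F\in\R^{n\times p}$ is known, $\beta\in\R^p$ has at most $k$ nonzero entries, and the error $z$ is zero, bounded or Gaussian. Throughout the paper {\it the columns of $F$ have unit $\ell_2$ norm}. This is the customary normalization in regression and in work on mutual incoherence.

When $z=0$, the standard method is the linear program
\[
(P)\qquad \min\|\gamma\|_1\quad\mbox{subject to}\quad F\gamma=y .
\]
With noise, the constraint is relaxed to $\|y-F\gamma\|_2\le\epsilon$ or, in the Dantzig selector \cite{CT07}, to $\|F^T(y-F\gamma)\|_\infty\le\lambda$.

Candes and Tao \cite{CT05} analyzed $(P)$ through the restricted isometry constants $\delta_s$ and the restricted orthogonality constants $\theta_{s,s'}$, and a long search for the weakest sufficient condition followed. Cai, Xu and Zhang \cite{CXZ} handled all three noise settings under $\delta_{1.5k}+\theta_{k,1.5k}<1$, and Cai, Wang and Xu \cite{CWX} gave a condition on $\delta_k$ alone. For matrices with arbitrary column norms, the sharp condition is $\delta_{tk}<\sqrt{1-1/t}$ when $t\ge4/3$. This is due to Cai and Zhang \cite{CZ}; examples for $t=2$ had been given by Davies and Gribonval \cite{DG}. Zhang and Li \cite{ZL} settled $t<4/3$.

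These results describe the limits of one method. For $t\ge2$ the data determine $\beta$ as soon as $\delta_{tk}<1$. It is therefore natural to ask for the weakest condition under which {\it some} efficient method succeeds. In this paper we show that, for $t\ge10$, the answer is
\begin{equation}\label{main}
\delta_{tk}<1-\frac1{2t}.
\end{equation}
For any fixed bound below this value we give a polynomial time algorithm for the three noise settings. For any fixed bound above it we rule out stable recovery in polynomial time, assuming the conjectured hardness of the spiked Wishart model \cite{BKW}. In terms of sparsity: for fixed $\delta\in[0.95,1)$, the condition $\delta_s\le\delta$ permits efficient stable recovery up to $k\sim2(1-\delta)s$, and no further.

The main contribution is the algorithm. A new method is needed, because $\ell_1$ minimization can fail once $\delta_{tk}>1-t+\sqrt{t^2-1}$. This lies below (\ref{main}) by about $1/(8t^3)$, so $\ell_1$ minimization is very nearly optimal, but not optimal. The picture changes when the lower and upper isometry constants are given separate bounds $\delta_-$ and $\delta_+$. If $t\ge2$ and $\delta_+\ge t\delta_-/(t-1)$, then $\ell_1$ minimization reaches the computational threshold, which is the curve $t(1-\delta_-)(1+\delta_-/\delta_+)=1$.

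Computational lower bounds for sparse regression in terms of restricted eigenvalues or condition numbers are given in \cite{ZWJ,GVV,LMW}. The negatively spiked Wishart model has been used to study the certification of restricted isometry \cite{DKWB} and the sample complexity of sparse regression \cite{BDT,KKMR}. As far as we know, the exact polynomial time threshold for $\delta_{tk}$ had not been found for the stable recovery of the whole signal, for any $t\ge2$. Our lower bound covers all $t\ge2$, but we do not prove a matching upper bound for $2\le t<10$.

The rest of the paper is arranged as follows. Section \ref{sec:prelim} fixes notation and develops some elementary inequalities. Section \ref{sec:noiseless} presents the algorithm and proves exact recovery. Section \ref{sec:bounded} treats bounded error and the optimality of the threshold, and Section \ref{sec:gauss} treats Gaussian noise. The constructions behind the negative results are in the Appendix.

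\section{Preliminaries}\label{sec:prelim}

For $u\in\R^p$, let $u_S$ be the vector that agrees with $u$ on the set $S$ and vanishes elsewhere. Let $u_{\max(k)}$ keep only the $k$ entries of largest magnitude, and put
\[
u_{-\max(k)}=u-u_{\max(k)},\qquad \|u\|_{(k)}=\|u_{\max(k)}\|_2 .
\]
We write $\circ$ for the entrywise product and $\one$ for the vector of ones.

The lower and upper isometry constants $\delta_s^-$ and $\delta_s^+$ are the least nonnegative numbers such that
\[
(1-\delta_s^-)\|u\|_2^2\le\|Fu\|_2^2\le(1+\delta_s^+)\|u\|_2^2
\]
for all $s$-sparse $u$, and $\delta_s=\max(\delta_s^-,\delta_s^+)$. We always take $s=tk$ with $t\ge2$ fixed. If $tk$ is not an integer, replace $t$ by $\lceil tk\rceil/k$; all estimates are uniform under this change. Constants, including those in $O(\cdot)$, depend only on $t$ and on the assumed bounds for the isometry constants.

Put $H=F^TF-I$. The normalization of the columns means that $H$ has zero diagonal. In the next two propositions we assume $\delta_s^\pm\le\delta_\pm$ and write
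\[
\bar\delta_\pm=\frac{\delta_\pm}{1-s^{-1/2}} .
\]
For weights $q\in[0,1]^p$ that are positive on the support of $u$, let $W(u,q)=\sum_iu_i^2/q_i$, with $0/0=0$.

\begin{prop}\label{prop:weights}
For every $u\in\R^p$ and all such weights $q$,
\[
\pm\, u^THu\le\bar\delta_\pm\max(1,\|q\|_1/s)\,W(u,q).
\]
\end{prop}

\pf{Proposition \ref{prop:weights}}
After scaling $q$ down we may assume $\|q\|_1\le s$. If a vector $\zeta$ has $N>s$ nonzero entries, averaging the isometry bounds over the $s$-element subsets of its support gives
\begin{equation}\label{avg}
\pm\,\zeta^TH\zeta\le\delta_\pm\frac{N-1}{s-1}\|\zeta\|_2^2 .
\end{equation}
Hence $\pm\zeta^TH\zeta\le\delta_\pm\big(1+\frac{(N-s)_+}{s-1}\big)\|\zeta\|_2^2$ for every support size $N$.

Now let the $\zeta_i$ be independent, equal to $u_i/q_i$ with probability $q_i$ and to $0$ otherwise. Since $H$ has zero diagonal, $\E\,\zeta^TH\zeta=u^THu$. Given $\zeta_i\ne0$, the variable $N-1$ has mean and variance at most $s$. So $\E[(N-s)_+\zeta_i^2]\le(1+\sqrt s)u_i^2/q_i$. The result follows from $1+\frac{1+\sqrt s}{s-1}=(1-s^{-1/2})^{-1}$. \qed

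\medskip\noindent{\bf Remark.} For $s=2$, inequality (\ref{avg}) is the bound $\delta_N\le(N-1)M$ in terms of the coherence $M$, as in \cite{CXZ}. The sampling argument is a form of Maurey's method, close to the transfer principle of Oliveira \cite{Oli}.

\medskip
We shall apply Proposition \ref{prop:weights} after splitting the tail of an error vector into two parts.

\begin{prop}\label{prop:split}
Let $|S|=k$ and $h=h_S-x$, where $x\ge0$ vanishes on $S$ and $\|x\|_1=k$. Let $x=r+m$ with $r,m\ge0$ and $\|m\|_\infty\le1/t$. Put $e(h)=\|Fh\|_2^2+2\sqrt{(1+\bar\delta_+)k}\,\|Fh\|_2$. Then
\begin{equation}\label{split1}
m^THm-(h+m)^TH(h+m)\ge\|h_S\|_2^2+\|r\|_2^2-\|m\|_2^2-e(h).
\end{equation}
Moreover, with $q_i=\min(1,(t-1)x_i)$ and $q_i'=\min(1,tx_i)$ for $i\notin S$,
\begin{equation}\label{split2}
(1-\bar\delta_-)\|h_S\|_2^2\le\sum_{i\notin S}\Big(\bar\delta_-\frac{r_i^2}{q_i}+\bar\delta_+\frac{m_i^2}{q_i'}+m_i^2-r_i^2\Big)+e(h).
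\end{equation}
\end{prop}

\pf{Proposition \ref{prop:split}}
Proposition \ref{prop:weights} with weights $tm$ gives $\|Fm\|_2^2\le(1+\bar\delta_+)k$. Thus $\|F(h+m)\|_2^2-\|Fm\|_2^2\le e(h)$. This is (\ref{split1}), because $h+m=h_S-r$. Set $q_i=1$ and $q_i'=0$ on $S$. Then $\|q\|_1,\|q'\|_1\le s$, and (\ref{split2}) follows by applying Proposition \ref{prop:weights} to $(h+m,q)$ and to $(m,q')$. \qed

\medskip
Both negative results use the following computation, which is proved in the Appendix.

\begin{prop}\label{prop:ranktwo}
Let $|S|\le k$, $0\le\mu\le1/2$ and $u=(\one_S-\mu\one)/\sqrt{(1-\mu)k}$. Suppose $\delta_-,\delta_+>0$ satisfy
\begin{equation}\label{ranktwo}
(1-\mu)\delta_-(\delta_-+\delta_+)\ge\delta_-(1-2\mu+\mu^2t)+\delta_+(1-1/t).
\end{equation}
Then every $s\times s$ principal submatrix of $(\delta_+/s)\one\one^T-uu^T$ has its spectrum in $[-\delta_-,\delta_+]$.
\end{prop}

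\section{Exact Recovery in the Noiseless Case}\label{sec:noiseless}

We start by recalling the sharp result for $\ell_1$ minimization, in which the columns need not be normalized.

\begin{thm}[Cai and Zhang \cite{CZ}]\label{thm:CZ}
Let $t\ge4/3$. If $\delta_{tk}<\sqrt{1-1/t}$, then $(P)$ recovers every $k$-sparse vector. No larger constant has this property for all $k$.
\end{thm}

Our main result in the noiseless case is the following.

\begin{thm}\label{thm:exact}
Fix $t\ge10$ and $\delta<1-\frac1{2t}$. There is a deterministic polynomial time algorithm with the following property. Given $k$, a rational matrix $F$ with unit columns and $\delta_{tk}\le\delta$, and a rational vector $y=F\beta$ with $\beta$ being $k$-sparse, it returns $\beta$.
\end{thm}

The algorithm improves an estimate $\gamma$ by moving along directions taken from a list ${\cal L}(\gamma)$. The list depends on a small constant $\eta>0$ and is built as follows. Change the signs of columns so that $\gamma\ge0$, and change them back at the end. Let $\tau$ run over the numbers
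\begin{equation}\label{grid}
\gamma_j(1+\eta)^{-l},\qquad \gamma_j>0,\quad l=0,1,\ldots,\lceil\eta^{-2}\rceil .
\end{equation}
For each $\tau$, put
\[
\kappa_i=(\tau-|\gamma_i-2\tau|)_+,\qquad T=\{i:\kappa_i>0\}=\{i:\tau<\gamma_i<3\tau\}.
\]
With $H_T$ the principal submatrix of $H$ on $T$, solve the semidefinite program
\begin{equation}\label{sdp}
\min\ \sum_{i\in T}\kappa_i^2w_i+\eta k\tau^2\tr Q\quad\mbox{subject to}\quad w\ge0,\ \ Q\succeq0,\ \ H_T+{\rm diag}(w)+Q\succeq0 .
\end{equation}
Let $a_i=1/(1+w_i)$ on $T$ and $a_i=0$ elsewhere. Take an orthonormal basis of eigenvectors $f_j$ of $Q$, extended by zero outside $T$. Put into ${\cal L}(\gamma)$ the nonzero vectors among $\pm a$ and $\pm a\circ f_j$, scaled to unit length. The list has $O(p^2/\eta^2)$ members.

\begin{prop}\label{prop:core}
Fix $t\ge10$ and $\delta<1-\frac1{2t}$. There are $\eta\in(0,1)$ and $k_0$ such that the following holds when $k\ge k_0$ and $\delta_{tk}\le\delta$. Let $\beta$ be $k$-sparse, let $h=\beta-\gamma\ne0$, and suppose that
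\[
\|\gamma\|_1\le\|\beta\|_1\quad\mbox{and}\quad\|Fh\|_2\le\eta\|h\|_2 .
\]
Then $\langle u,h\rangle\ge\eta\|h\|_2$ for some $u\in{\cal L}(\gamma)$.
\end{prop}

The proof has three steps. We first show that $|h|$ is nearly constant on the support of $\beta$. We then perturb the splitting of Proposition \ref{prop:split} by a Gaussian vector, and deduce that (\ref{sdp}) has a small value. Finally, a small value forces $h$ to correlate with the list.

\pf{Proposition \ref{prop:core}}
Write
\[
\delta_*=1-\frac1{2t},\qquad b=\frac1{2t-1}\le\frac1{19},\qquad v=\frac1{4t(t-1)}\le\frac1{360},\qquad \varepsilon=\frac{\delta_*-\delta}2 .
\]
We shall use the relations $\delta_*b=\frac1{2t}$, $b^2=\frac v{1+v}$ and $\delta_*(1+v)\le1$. Choose $k_0$ so that $\bar\delta=\delta/(1-s^{-1/2})\le\delta_*-\varepsilon$. The constant $\eta$ is chosen last, and implied constants do not depend on it.

Assume $\gamma\ge0$, and let $S$ be a set of size $k$ containing the support of $\beta$. For small $\eta$ the vector $h$ cannot be $k$-sparse, so $\gamma_{S^c}\neq0$. The list is unchanged when $\gamma$ is scaled, so we may assume $\|\gamma_{S^c}\|_1=k$. The hypothesis $\|\gamma\|_1\le\|\beta\|_1$ then gives
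\begin{equation}\label{head}
\|h_S\|_1\ge k,\qquad\mbox{and hence}\qquad\|h_S\|_2^2\ge k .
\end{equation}

\medskip\noindent{\bf Step 1. The shape of $h$.}
Apply (\ref{split2}) with $x=\gamma_{S^c}$ and
\begin{equation}\label{first}
r_i=\begin{cases}(t-1)b\,(1+t\gamma_i/\delta_*)\,\gamma_i,&\gamma_i\le1/t,\\ \gamma_i,&\gamma_i>1/t,\end{cases}
\qquad m_i=\gamma_i-r_i .
\end{equation}
Here $m_i\ge0$, since $(t-1)b(1+1/\delta_*)=(t-1)(4t-1)/(2t-1)^2<1$. A direct calculation shows that
\[
2t\Big(\delta_*\frac{r_i^2}{q_i}+\delta_*\frac{m_i^2}{q_i'}+m_i^2-r_i^2\Big)=\psi(\gamma_i),
\]
where
\begin{align*}
\psi(x)&=x+\frac{x^2}{\delta_*}-\frac{x^3}{4v\delta_*^2}=x\Big(1+v-\frac{(x/\delta_*-2v)^2}{4v}\Big),&&x\le1/t,\\
\psi(x)&=(2t-1)\,x\Big(\frac1{t-1}-x\Big)_+-x^2\le\frac x4-x^2,&&x>1/t .
\end{align*}
Therefore
\begin{equation}\label{psi0}
(1+2t\varepsilon)\|h_S\|_2^2\le\sum_{i\notin S}\psi(\gamma_i)+2t\,e(h).
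\end{equation}

For all $x\ge0$ we have $\psi(x)\le(1+v)x$ and $\psi(x)+x^2\le(1+4v)x$. The second bound uses $2X-X^2/(4v)\le4v$ with $X=x/\delta_*$. For $x>b$ we have $x/\delta_*\ge\sqrt v$, and $(1-2\sqrt v)^2/4\ge1/6$. Thus
\begin{equation}\label{psilarge}
\psi(x)\le(1+v-1/6)\,x\le x\qquad\mbox{for }x>b .
\end{equation}
Since $e(h)=O(\eta)(\|h\|_2^2+k)$, inequality (\ref{psi0}) first gives $\|h\|_2^2=O(k)$, and so $e(h)=O(\eta k)$. For small $\eta$ this error is absorbed by the term in $\varepsilon$, and we obtain
\begin{equation}\label{shape}
k\le\|h_S\|_2^2\le\sum_{i\notin S}\psi(\gamma_i)\le(1+v)k,\qquad\|h\|_2^2\le(1+4v)k .
\end{equation}

Let $B=\{i\notin S:\gamma_i\le b\}$ and $\Theta=\sum_B\gamma_i$. By (\ref{psilarge}) and (\ref{shape}),
\begin{equation}\label{Theta}
k-\Theta\le6vk\le k/60 ,
\end{equation}
and also $\sum_B\psi(\gamma_i)\ge\Theta$. The last inequality says that $\sum_B\gamma_i^3\le4v\delta_*\sum_B\gamma_i^2$. As $(\sum_B\gamma_i^2)^2\le\Theta\sum_B\gamma_i^3$, it follows that $\sum_B\gamma_i^2\le4v\delta_*\Theta$.

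Define $\tau_0>0$ by $\sum_B\min(\gamma_i,\tau_0)=tb\,\Theta$. Since $(x-\tau_0)_+\le x^2/(4\tau_0)$, we have $(t-1)b\,\Theta\le v\delta_*\Theta/\tau_0$. Hence
\begin{equation}\label{tau}
\tau_0\le\frac{b\,\delta_*(1+v)}{t-1}\le\frac b9 .
\end{equation}

\medskip\noindent{\bf Step 2. The value of the semidefinite program.}
Let $\tau_0/(1+\eta)\le\tau\le\tau_0$, and define $\kappa$ and $T$ from $\tau$ as above. Then $T\setminus S\subset B$ and $|T\setminus S|\le k/\tau$. Put
\[
\varphi(x)=x(2\tau-x)\ \ \mbox{for }x\le\tau,\qquad\varphi(x)=(x-2\tau)^2\ \ \mbox{for }x\ge\tau .
\]

\noindent{\bf Claim.} If $\Sigma$ is indexed by $T$, $0\preceq\Sigma\preceq\eta k\tau^2I$ and $\Sigma_{ii}\le\kappa_i^2$ for all $i$, then
\begin{equation}\label{claim}
\frac{\varepsilon k}2-\tr(H_T\Sigma)+\sum_B\varphi(\gamma_i)\le0.113\,\tau k .
\end{equation}

To prove the claim, keep the splitting (\ref{first}) outside $B$, and on $B$ replace it by
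\[
m_i=\min(\gamma_i,\tau),\qquad r_i=(\gamma_i-\tau)_+ .
\]
Then $tb\,\Theta/(1+\eta)\le\sum_Bm_i\le tb\,\Theta$. Let $g\sim N(0,\Sigma)$, extended by zero outside $T$. Put $\zeta_i=|g_i|-\E|g_i|$ for $i\notin S$, and $\zeta_i=0$ on $S$. Define
\[
\tilde m=m+\zeta,\qquad u=h+m-g-\zeta .
\]
On $S$ we have $u_i=h_i-g_i$. Off $S$ we have $u_i=-\tilde r_i$, where $\tilde r_i=r_i+g_i+\zeta_i$. Both $\tilde r_i$ and $\tilde m_i$ are nonnegative, because $\E|g_i|\le\kappa_i\le\min(r_i,m_i)$.

The vectors $g$ and $\zeta$ are uncorrelated, since $g$ is odd and $\zeta$ is even under $g\mapsto-g$. The term $\E\,\zeta^TH\zeta$ therefore cancels in the difference below, and (\ref{split1}) gives
\begin{equation}\label{cancel}
\E\,\tilde m^TH\tilde m-\E\,u^THu\ge\|h_S\|_2^2+\|r\|_2^2-\|m\|_2^2-\tr(H_T\Sigma)-O(\eta k).
\end{equation}

We bound the left side by Proposition \ref{prop:weights}, using random weights. On $S$ take $q_i=1$ and $q_i'=0$. On $B$ take $q_i=\min(1,\tilde r_i/b)$ and $q_i'=\min(1,\tilde m_i/b)$. Elsewhere keep the weights of (\ref{split2}). Then $\E\|q\|_1\le s+O(\eta k)$ and $\E\|q'\|_1\le s$.

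At most $k/\tau$ entries of $q$ are random, and each is a $(2/b)$-Lipschitz function of the corresponding $g_i$. The same holds for $q'$. By the Gaussian Poincar\'e inequality, $\|q\|_1$ and $\|q'\|_1$ have variance at most $\eta k\tau^2\cdot4k/(\tau b^2)=O(\eta k^2)$. Also $W(u,q)$ and $W(\tilde m,q')$ have $L^2$ norm $O(k)$. Indeed, the $i$th term has $L^2$ norm $O(h_i^2+\tau^2)$ for $i\in S$ and $O(\gamma_i+\gamma_i^2)$ for $i\notin S$. By the Cauchy--Schwarz inequality, the left side of (\ref{cancel}) is at most
\begin{equation}\label{upper}
\bar\delta\;\E\big[W(u,q)+W(\tilde m,q')\big]+O(\sqrt\eta\,k).
\end{equation}

The indices in $S$ contribute at most $\|h_S\|_2^2+\tau^2k$ to this expectation. An index in $B$ contributes
\[
b\gamma_i+\E\big[\tilde r_i(\tilde r_i-b)_++\tilde m_i(\tilde m_i-b)_+\big].
\]
The second term vanishes unless $i\in T$. In that case write $g_i=\Sigma_{ii}^{1/2}Z$ with $Z$ standard normal. Since $r_i\le2\tau-\kappa_i$ and $\kappa_i\le\tau$, we have $\tilde r_i\le\tau\max(2,1+2Z)$ and $\tilde m_i\le\tau(1+|Z|)$. By (\ref{tau}), $b\ge9\tau$. So the second term is at most
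\begin{align*}
\tau^2\,\E\big[(1+2Z)(2Z-8)_++(1+|Z|)(|Z|-8)_+\big]&\le7\tau^2\,\E\big[Z(Z-4)_+\big]\\
&=7\tau^2P(Z>4)<0.001\,\tau^2 .
\end{align*}
Summed over $T\setminus S$, these terms give at most $0.001\,\tau k$.

Now combine (\ref{cancel}) and (\ref{upper}):
\begin{align*}
&(1-\bar\delta)\|h_S\|_2^2-\tr(H_T\Sigma)+\sum_B(r_i^2-m_i^2)\\
&\qquad\le\frac1{2t}\Big(\Theta+\sum_{i\notin S\cup B}\psi(\gamma_i)\Big)+(\tau+0.001)\tau k+O(\sqrt\eta\,k).
\end{align*}
The first term on the left is at least $k/(2t)+\varepsilon k$. The first term on the right is at most $k/(2t)$, by (\ref{psilarge}). On $B$ we have $r_i^2-m_i^2=\varphi(\gamma_i)-2\tau(m_i-r_i)$, and $\sum_B(m_i-r_i)\le(2tb-1)\Theta\le bk$. Since $2b+\tau+0.001<0.113$, the claim follows for small $\eta$.

Taking $\Sigma=0$ in (\ref{claim}) shows that $\tau\ge\varepsilon$. Some $j\in B$ has $\tau_0<\gamma_j\le b$, so for small $\eta$ the grid (\ref{grid}) contains a point $\tau$ of $[\tau_0/(1+\eta),\tau_0]$. Fix this $\tau$, and let $w$, $Q$ and $a$ be the objects computed from it. The program (\ref{sdp}) is the dual of maximizing $-\tr(H_T\Sigma)$ over the matrices in the claim, and both programs are strictly feasible. (If $T$ is empty, both values are $0$.) Hence
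\begin{equation}\label{dual}
\sum_T\kappa_i^2w_i+\eta k\tau^2\tr Q+\sum_B\varphi(\gamma_i)\le0.113\,\tau k .
\end{equation}
In particular $\tr Q=O(1/\eta)$.

\medskip\noindent{\bf Step 3. Correlation with the list.}
Suppose that the conclusion of the proposition fails. We derive incompatible bounds for
\[
\Lambda=\sum_{i=1}^p\Big(a_i-\frac12\Big)h_i^2 .
\]

For $i\in T$ we have $\kappa_i+|\gamma_i-2\tau|=\tau$. The Cauchy--Schwarz inequality gives
\[
\kappa_i^2w_i+\varphi(\gamma_i)\ge\frac{\tau^2w_i}{1+w_i}\ge\frac\tau3(1-a_i)\gamma_i .
\]
For $i\notin T$ we have $\varphi(\gamma_i)\ge\tau\gamma_i/3$. So (\ref{dual}) yields $\sum_B(1-a_i)\gamma_i\le0.339k$, and by (\ref{Theta}), $\sum_{i\notin S}a_i\gamma_i\ge0.644k$. Since $\|a\|_2^2\le|T|=O(k)$, our supposition gives $|\langle a,h\rangle|=O(\eta k)$. Therefore
\[
\sum_Sa_ih_i\ge0.644k-O(\eta k).
\]
By (\ref{head}) and (\ref{shape}), $\sum_S(1-|h_i|)\le0$ and $\sum_S(1-|h_i|)^2\le vk$. Thus $\sum_S(1-|h_i|)_+\le\sqrt v\,k/2\le0.027k$. Using $h_i^2\ge|h_i|-(1-|h_i|)_+$ and (\ref{shape}), we get
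\begin{equation}\label{Llow}
\Lambda\ge(0.644-0.027-0.506)k-O(\eta k)=0.111k-O(\eta k).
\end{equation}

For the upper bound, note that $|\langle f_j,a\circ h\rangle|=|\langle a\circ f_j,h\rangle|\le\eta\|h\|_2$ for every $j$. So the quadratic form of $Q$ at $a\circ h$ is at most $\eta^2\|h\|_2^2\tr Q=O(\eta k)$. The constraint in (\ref{sdp}) and the identity $(1-w_i)a_i^2=2a_i^2-a_i$ now give
\[
\|F(a\circ h)\|_2^2\ge\sum_i(2a_i^2-a_i)h_i^2-O(\eta k).
\]
Next apply Proposition \ref{prop:weights} to $h'=a\circ h-h/2$, with weights $1$ on $S$ and $\min(1,(t-1)\gamma_i)$ off $S$. This gives $\|Fh'\|_2^2\le2\|h'\|_2^2+\frac k{4(t-1)}$. As $\|Fh\|_2=O(\eta\sqrt k)$,
\[
\|F(a\circ h)\|_2^2\le2\sum_i\Big(a_i-\frac12\Big)^2h_i^2+\frac k{36}+O(\eta k).
\]
Comparing the last two displays, we find $\Lambda\le k/36+O(\eta k)$. For small $\eta$ this contradicts (\ref{Llow}). \qed

\medskip
The algorithm does not know which member of the list is the useful one. It tries all of them for a bounded number of steps, and then compares the results by the score
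\[
D(\gamma)=\|F^T(y-F\gamma)\|_{(k)} .
\]
We allow noise here, for use in the later sections. Let $y=F\beta+z$ with $\beta$ being $k$-sparse, and put $\nu=\|F^Tz\|_{(k)}$ and $c_0=(1-\delta)/2$. If $h$ is $2k$-sparse, then $\|F^TFh\|_{(k)}\le2\|h\|_2$ and $\|F^TFh\|_{(2k)}\ge(1-\delta)\|h\|_2$. Hence every $k$-sparse $\gamma$ satisfies
\begin{equation}\label{score}
c_0\|\beta-\gamma\|_2-\nu\le D(\gamma)\le2\|\beta-\gamma\|_2+\nu .
\end{equation}

\begin{prop}\label{prop:halve}
Let $t,\delta,\eta,k$ and $F$ be as in Proposition \ref{prop:core}, and let $c=\eta^2/180$. Given a $k$-sparse $\gamma^0$ with $d=D(\gamma^0)>0$, one can compute in polynomial time a $k$-sparse $\gamma^1$ such that $D(\gamma^1)\le d/2$ whenever $\nu\le cd$.
\end{prop}

\pf{Proposition \ref{prop:halve}}
Put $\xi=cd$ and $\alpha=\eta d/10$. Let $R$ run over the nonnegative multiples of $\xi$ within distance $3\sqrt k\,d/c_0+\xi$ of $\|\gamma^0\|_1$. There are $O(\sqrt k)$ of them. Whenever the convex set
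\[
K_R=\{\gamma:\ \|\gamma\|_1\le R,\ D(\gamma)\le3\xi\}
\]
is nonempty, let $\Pi$ be the Euclidean projection onto it. Grow a tree of depth $J=\lceil(30/(c_0\eta))^2\rceil$ from the root $\Pi\gamma^0$. The children of a node $\gamma$ are the points $\Pi(\gamma+\alpha u)$ with $u\in{\cal L}(\gamma)$. Return the vector of least score among $\gamma^0$ and the truncations $\gamma_{\max(k)}$ of all nodes. Since $J$ is a constant, this takes polynomial time.

Suppose $\nu\le\xi$. By (\ref{score}), $\|\beta-\gamma^0\|_2\le2d/c_0$. So one of the radii satisfies $\|\beta\|_1-\xi<R\le\|\beta\|_1$. Let $\beta'$ be the nonnegative multiple of $\beta$ with $\|\beta'\|_1=R$. Then $\|\beta'-\beta\|_2\le\xi$ and $\beta'\in K_R$. The root is within distance $3d/c_0$ of $\beta'$.

Let $\gamma$ be a node for which $h=\beta'-\gamma$ has $\|h\|_2\ge d/10$. From $\|\gamma\|_1\le\|\beta'\|_1$ we get $\|h\|_1\le2\sqrt k\|h\|_2$. Also $\|F^TFh\|_{(k)}\le6\xi$. Separating the $k$ largest entries of $F^TFh$ from the others, we obtain
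\[
\|Fh\|_2^2\le\|F^TFh\|_{(k)}\big(\|h\|_2+k^{-1/2}\|h\|_1\big)\le18\xi\|h\|_2\le\eta^2\|h\|_2^2 .
\]
Proposition \ref{prop:core}, applied to $\beta'$, gives $u\in{\cal L}(\gamma)$ with $\langle u,h\rangle\ge\alpha$. The corresponding child has squared distance at most $\|h\|_2^2-\alpha^2$ from $\beta'$.

By the choice of $J$, some node $\gamma$ is thus within $d/10$ of $\beta'$. Its truncation is within $d/5$ of $\beta'$, and (\ref{score}) gives $D(\gamma_{\max(k)})\le2d/5+3\xi\le d/2$. \qed

\pf{Theorem \ref{thm:exact}}
If $k<k_0$, try all supports. Otherwise start from $\gamma=0$ and apply Proposition \ref{prop:halve} repeatedly. Since $\nu=0$, the score is at least halved each time, and by (\ref{score}) the error decreases geometrically. By Cramer's rule, the nonzero entries of $\beta$ have magnitude at least $2^{-L}$, where $L$ is polynomial in the input length. After polynomially many rounds, the support of the $k$-sparse iterate therefore contains that of $\beta$. Solving $F\gamma=y$ on this support gives $\beta$. \qed

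\medskip
The next proposition, proved in the Appendix, shows that $(P)$ cannot replace the algorithm above.

\begin{prop}\label{prop:l1fails}
Let $t\ge2$ and $\delta>1-t+\sqrt{t^2-1}$. For arbitrarily large $k$, there are a matrix $F$ with unit columns and $\delta_{tk}\le\delta$, and a $k$-sparse $\beta$, such that $\beta$ does not solve $(P)$ for $y=F\beta$.
\end{prop}

\rem
\begin{enumerate}
\item Since $t-\sqrt{t^2-1}=1/(t+\sqrt{t^2-1})>1/(2t)$, the ranges of $\delta$ in Theorem \ref{thm:exact} and Proposition \ref{prop:l1fails} overlap.
\item We have described the convex programs and eigendecompositions as exact. Inverse polynomial relative accuracy suffices. The term $\varepsilon k/2$ in (\ref{claim}) absorbs the error in (\ref{sdp}), and the projections are needed only up to a small multiple of $\xi$, after decreasing $c$ and increasing $J$. The degree of the running time depends on $t$ and $\delta$, and the algorithm is not meant to be practical.
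\item Separating the linear part of a function of a Gaussian vector from the rest is an idea from Rietz's proof of Grothendieck's inequality \cite{Rietz}. The weights $w$ resemble the Grothendieck factorization used by Tropp \cite{Tropp} for column selection. The search along eigenvectors is related to the subspace enumeration in \cite{ABS}.
\end{enumerate}

\section{Recovery under Bounded Error}\label{sec:bounded}

The same algorithm is stable, and it does not need to know the size of the error.

\begin{thm}\label{thm:stable}
Fix $t\ge10$ and $\delta<1-\frac1{2t}$. Suppose that $F$ has unit columns, $\delta_{tk}\le\delta$, and $y=F\beta+z$ with $\beta$ being $k$-sparse. For any accuracy $d_0>0$, one can compute from $F$, $y$ and $k$, in time polynomial in the input length and $\log(2+1/d_0)$, a $k$-sparse $\hat\beta$ with
\[
\|\hat\beta-\beta\|_2\le C\big(\|F^Tz\|_{(k)}+d_0\big).
\]
In particular, the error is $O(\epsilon+d_0)$ if $\|z\|_2\le\epsilon$, and $O(\sqrt k\,\lambda+d_0)$ if $\|F^Tz\|_\infty\le\lambda$.
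\end{thm}

\pf{Theorem \ref{thm:stable}}
If $k<k_0$, minimize $D$ over each support of size $k$; the least score is at most $\nu$. Otherwise iterate Proposition \ref{prop:halve} from $\gamma=0$. Stop when the score is at most $d_0$, or when a round fails to halve it. In the second case the score before that round is less than $\nu/c$, and we return the estimate from before that round. Now use (\ref{score}). The last assertion follows from $\nu\le\min(\sqrt2\|z\|_2,\sqrt k\|F^Tz\|_\infty)$. \qed

\medskip\noindent{\bf Remark.} If $\beta$ is not sparse, treat $F\beta_{-\max(k)}$ as part of the error. Splitting $\beta_{-\max(k)}$ into blocks of size $k$ in decreasing order shows that this adds $O(\|\beta_{-\max(k)}\|_2+k^{-1/2}\|\beta_{-\max(k)}\|_1)$ to the bound.

\subsection*{Optimality of the Threshold}

A {\it stable decoder} for a class of pairs $(F,k)$ is a possibly randomized algorithm with the following property, for some constant $C$. Given $F$, $k$, $\epsilon>0$ and $y=F\beta+z$, where $\beta$ is $k$-sparse and $\|z\|_2\le\epsilon$, it returns with probability at least $2/3$ a vector within distance $C\epsilon$ of $\beta$.

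Our lower bound rests on a testing problem. Fix $\mu,\alpha,\vartheta\in(0,1)$. Let $S$ contain each index independently with probability $\mu$, and put $x=(\one_S-\mu\one)/\sqrt{p\mu(1-\mu)}$. One observes $\lfloor\alpha p\rfloor$ independent samples, either from $N(0,I_p)$ or from $N(0,I_p-\vartheta xx^T)$. (On the event $\vartheta\|x\|_2^2\ge1$, whose probability tends to $0$, the samples are set to zero.)

\medskip\noindent{\bf Hypothesis W.} {\it For all fixed $\mu,\alpha,\vartheta\in(0,1)$, no randomized polynomial time test distinguishes these two cases with both error probabilities tending to $0$ as $p\to\infty$.}

\medskip
This is the conjectured hardness of the spiked Wishart model below the spectral threshold $\vartheta^2\alpha=1$, for a centered Bernoulli prior. Bandeira, Kunisky and Wein \cite{BKW} support the conjecture by proving that the low degree likelihood ratio stays bounded up to degree $o(p/\log p)$. The idea of hiding a vector near the orthogonal complement of the samples is also theirs.

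\begin{thm}\label{thm:hard}
Assume Hypothesis W. Let $t\ge2$, $0<\delta_-<1$ and $\delta_+>0$ satisfy
\begin{equation}\label{hard}
t(1-\delta_-)(1+\delta_-/\delta_+)<1 .
\end{equation}
Then there is no polynomial time stable decoder for the matrices with unit columns, $\delta_{tk}^-\le\delta_-$ and $\delta_{tk}^+\le\delta_+$. In particular, there is none under the condition $\delta_{tk}\le\delta$ if $\delta>1-\frac1{2t}$.
\end{thm}

The proof is in the Appendix. Together, Theorems \ref{thm:stable} and \ref{thm:hard} identify (\ref{main}) as the threshold for $t\ge10$. The lower bound says nothing about algorithms that work only for perfectly exact data.

When the bound on the upper constant is somewhat larger than the bound on the lower one, no new algorithm is needed to reach the boundary of (\ref{hard}).

\begin{thm}\label{thm:l1}
Let $t\ge2$, $0<\delta_-<1$ and $\delta_+\ge t\delta_-/(t-1)$, and suppose that
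\begin{equation}\label{easy}
t(1-\delta_-)(1+\delta_-/\delta_+)>1 .
\end{equation}
There are constants $C$ and $k_0$ such that the following holds for $k\ge k_0$. Let $F$ have unit columns and $\delta_{tk}^\pm\le\delta_\pm$. Let $\beta\in\R^p$ and $y=F\beta+z$ with $\|z\|_2\le\epsilon$. Then every minimizer $\hat\beta$ of $\|\gamma\|_1$ subject to $\|y-F\gamma\|_2\le\epsilon$ satisfies
\[
\|\hat\beta-\beta\|_2\le C\big(\epsilon+k^{-1/2}\|\beta_{-\max(k)}\|_1\big).
\]
\end{thm}

\pf{Theorem \ref{thm:l1}}
For large $k$ the hypotheses on $\delta_\pm$ also hold for $\bar\delta_\pm$. Put $A=(t-1)/\bar\delta_-$, $A'=t/\bar\delta_+$ and $\omega=1/(A+A')$. Then $A\ge A'$, and (\ref{easy}) says that $\omega<1-\bar\delta_-$. Since $1+\bar\delta_-/\bar\delta_+<t$, it also gives $\bar\delta_-<1-t^{-2}$. Hence
\[
\omega'=\max\Big(\omega,\ \frac{\bar\delta_-}{t-1}-\frac1t\Big)<1-\bar\delta_- .
\]

Let $h$ be as in Proposition \ref{prop:split}. If $x_i\le1/t$, take $r_i=\omega Ax_i$ and $m_i=\omega A'x_i$. Then $m_i\le r_i$, and the $i$th summand in (\ref{split2}) is at most $\omega x_i$. If $x_i>1/t$, take $r_i=x_i$. The summand is then $\bar\delta_-\max(x_i^2,x_i/(t-1))-x_i^2\le\omega'x_i$.

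By changes of sign, scaling and continuity, every $h\in\R^p$ and every $S$ of size $k$ therefore satisfy
\[
(1-\bar\delta_-)\|h_S\|_2^2\le\omega'X^2+O(X\|Fh\|_2)+\|Fh\|_2^2,\qquad X=k^{-1/2}\|h_{S^c}\|_1 .
\]
So $\|h_S\|_2\le\rho X+O(\|Fh\|_2)$, with $\rho<1$ uniformly in large $k$. This is the $\ell_2$-robust null space property of order $k$, which implies the stated bound \cite[Theorem 4.22]{FR}. \qed

\medskip\noindent{\bf Remark.} For example, take $t=2$ and $\delta_{2k}^+\le2$. Then $\ell_1$ minimization is stable for every fixed bound on $\delta_{2k}^-$ below $(\sqrt5-1)/2$. Under Hypothesis W, no polynomial time method is stable for any bound above this value.

\section{Recovery under Gaussian Noise}\label{sec:gauss}

Finally, let $z\sim N(0,\sigma^2I_n)$ in (\ref{model}). The estimator of Theorem \ref{thm:stable} attains the usual rate for sparse regression, without using $\sigma$.

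\begin{thm}\label{thm:gauss}
Under the conditions of Theorem \ref{thm:stable}, with probability at least $1-(k/ep)^k$,
\[
\|\hat\beta-\beta\|_2\le C\big(4\sigma\sqrt{k\log(ep/k)}+d_0\big).
\]
\end{thm}

\pf{Theorem \ref{thm:gauss}}
For a fixed set $I$ of size $k$, the function $z\mapsto\|(F^Tz)_I\|_2$ is $\sqrt2$-Lipschitz and has mean at most $\sigma\sqrt k$. By Gaussian concentration, it exceeds $\sigma\sqrt k+\sigma\sqrt{8k\log(ep/k)}$ with probability at most $(k/ep)^{2k}$. There are at most $(ep/k)^k$ such sets. So $\|F^Tz\|_{(k)}\le4\sigma\sqrt{k\log(ep/k)}$ with the stated probability, and Theorem \ref{thm:stable} applies. \qed

\section{Appendix}

\noindent{\bf Proof of Proposition \ref{prop:ranktwo}.}
Consider a set of $s$ indices that meets $S$ in $\rho k$ points, where $0\le\rho\le1$. The upper bound on the spectrum is clear. The submatrix has eigenvalues $\lambda_1\ge0\ge\lambda_2$, and its other eigenvalues are zero. The Gram matrix of the restrictions of $\one$ and $u$ gives
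\[
\lambda_1+\lambda_2=\delta_+-\frac{\rho(1-2\mu)+\mu^2t}{1-\mu},\qquad\lambda_1\lambda_2=-\frac{\delta_+\rho(1-\rho/t)}{1-\mu}.
\]
Now $\lambda_2\ge-\delta_-$ if and only if $(\delta_-+\lambda_1)(\delta_-+\lambda_2)\ge0$, that is,
\[
(1-\mu)\delta_-(\delta_-+\delta_+)\ge\delta_-\big(\rho(1-2\mu)+\mu^2t\big)+\delta_+\rho(1-\rho/t).
\]
Since $t\ge2$, the right side increases with $\rho$ on $[0,1]$. At $\rho=1$ the inequality is (\ref{ranktwo}). \qed

\pf{Proposition \ref{prop:l1fails}}
Fix $\delta'$ with $1-t+\sqrt{t^2-1}<\delta'<\delta$, and let $\mu=1-\sqrt{1-t^{-2}}$. For $\delta_\pm=\delta'$, condition (\ref{ranktwo}) reads
\[
\delta'\ge1-\frac{1-\mu^2t^2}{2t(1-\mu)}=1-t+\sqrt{t^2-1},
\]
so it holds strictly. For large $p$, take a set $S$ of size $j=\lfloor\mu p\rfloor$ and put $k=j+\lceil\sqrt j\rceil$. Let $u_0$ be the unit vector along $\one_S-(j/p)\one$, and choose $F_0$ with
\[
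F_0^TF_0=I-u_0u_0^T+(\delta'/s)\one\one^T .
\]
Then $F_0u_0=0$. The diagonal matrix $\Delta$ of column norms of $F_0$ has entries $1+O(1/k)$, and $u_0$ is within $o(1)$ of the vector $u$ in Proposition \ref{prop:ranktwo}. Hence $F=F_0\Delta^{-1}$ has unit columns and $\delta_s\le\delta'+o(1)\le\delta$.

The vector $h=\Delta(\one_S-(j/p)\one)$ lies in the kernel of $F$, and $\|h_S\|_1-\|h_{S^c}\|_1=O(1)$. Enlarge $S$ to a set $S'$ of size $k$. For large $p$ we get $\|h_{S'}\|_1>\|h-h_{S'}\|_1$. So $h_{S'}-h$ has the same image as $\beta=h_{S'}$ and a smaller $\ell_1$ norm. \qed

\pf{Theorem \ref{thm:hard}}
Suppose that there is a polynomial time stable decoder with constant $C\ge1$. Choose $\delta_\pm'<\delta_\pm$ that still satisfy (\ref{hard}). They then satisfy (\ref{ranktwo}) strictly with $\mu=0$. Let $\theta>0$ be a small constant and put $\xi=\theta/C$. We shall take $\mu$ and $1-\alpha$ small in terms of $\theta$, and then $\vartheta$ close to $1$. Put $k=\lceil\mu p+p^{2/3}\rceil$. All estimates below hold with probability tending to $1$.

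\medskip\noindent{\it The test.}
Let $Y$ be the matrix whose rows are the samples, and let $P$ be the orthogonal projection onto its kernel. Let $F_0$ have as rows an orthonormal basis of the row space of $Y$, followed by $\sqrt{\delta_+'/s}\,\one^T$. Thus
\[
F_0^TF_0=I-P+(\delta_+'/s)\one\one^T .
\]
Let $\Delta$ be the diagonal matrix of column norms of $F_0$. Run the decoder, for at most its time bound, on
\[
F=F_0\Delta^{-1},\qquad y=\mu F_0\one,\qquad\epsilon=2\xi\sqrt k .
\]
Do this $\lceil\log p\rceil$ times. Declare that a spike is present if some output $\hat\beta$ satisfies
\begin{equation}\label{test}
\|P\hat\beta_{\max(k)}\|_2>\tfrac12\|\hat\beta_{\max(k)}\|_2 .
\end{equation}

\medskip\noindent{\it Random subspaces.}
Let $P_0$ project onto a uniformly random subspace of dimension $p'\le p/2$, inside a fixed subspace of codimension at most one. Realize the random subspace as the range of a Gaussian matrix $\Gamma$ with $p'$ columns. Then $\|P_0u\|_2\le\|\Gamma^Tu\|_2/\sigma_{\min}(\Gamma)$. The singular values of an $N_1\times N_2$ standard Gaussian matrix with $N_1\ge N_2$ lie within $\sqrt{N_2}+r$ of $\sqrt{N_1}$, with probability at least $1-2e^{-r^2/2}$ \cite{DS}. A union bound over supports gives
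\[
\|P_0u\|_2^2\le O\Big(\frac{p'}p+\frac sp\log\frac{ep}s\Big)\|u\|_2^2\quad\mbox{for all $s$-sparse }u .
\]
Choose $\mu\le\theta^2$ and $1-\alpha$ so small that this factor is at most $\theta$ when $p'\le p-\lfloor\alpha p\rfloor$. If there is no spike, the bound applies to $P$ itself, so (\ref{test}) fails.

\medskip\noindent{\it The spiked case.}
We have $\big||S|-\mu p\big|\le p^{2/3}$, so $|S|\le k$. Put $u_0=x/\|x\|_2$. Given $x$, the restriction of $Y$ to $u_0^\perp$ is a standard Gaussian matrix. Hence the least eigenvalue of $YY^T$ is at least $(1-\sqrt\alpha)^2p\,(1-o(1))$. Also $\|Yu_0\|_2^2=(1-\vartheta+o(1))\alpha p$. For $\vartheta$ close enough to $1$, it follows that
\[
\|(I-P)u_0\|_2^2=(Yu_0)^T(YY^T)^{-1}(Yu_0)\le\xi^2 .
\]

The space $\ker Y\cap u_0^\perp$ is uniformly random in $u_0^\perp$; let $P_0$ be the projection onto it. Then $P=P_0+u_1u_1^T$, where $u_1=Pu_0/\|Pu_0\|_2$. In operator norm, $\|u_1u_1^T-u_0u_0^T\|\le\xi$ and $\|u_0u_0^T-\one_S\one_S^T/k\|=O(\sqrt\mu)$. So on $s$-sparse unit vectors, the quadratic form of $F_0^TF_0$ is within $O(\theta)$ of that of
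\[
I+(\delta_+'/s)\one\one^T-\one_S\one_S^T/k .
\]
In particular $\Delta$ has entries $1+O(\theta)$. Proposition \ref{prop:ranktwo} with $\mu=0$ shows that $F$ has $\delta_s^\pm\le\delta_\pm'+O(\theta)\le\delta_\pm$.

The vector $\beta=\Delta\one_S$ is $k$-sparse, and
\[
\|y-F\beta\|_2^2=\|F_0(\one_S-\mu\one)\|_2^2\le\xi^2\|\one_S-\mu\one\|_2^2+\frac{\delta_+'}s\,p^{4/3}\le\epsilon^2 .
\]
Thus the guarantee of the decoder applies, and some run gives $\|\hat\beta-\beta\|_2\le2\theta\sqrt k$. Then $\hat\beta_{\max(k)}$ is within $O(\theta\sqrt k)$ of $\sqrt k\,u_0$, and (\ref{test}) holds when $\theta$ is small. Both error probabilities of the test tend to $0$, contrary to Hypothesis W. \qed

\end{document}
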